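\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{From Heavy-tailed to Gaussian Trajectories:\\ A Nearly Lossless Reduction for Linear System Identification\\ under I.I.D.\ Noise with Four Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the identification of a $d$-dimensional linear system $x_{t+1}=Ax_t+w_t$ from $N$ independent trajectories started at zero. The noise is i.i.d., centered and isotropic, and its coordinates have kurtosis at most a known $\kappa$. Its law is otherwise unknown. Earlier work recovers Gaussian-noise guarantees in this setting one at a time. We show that, beyond a polynomial burn-in, they can all be recovered at once. An algorithm with polynomial expected running time converts the data into $\lfloor(1-\eps)N\rfloor$ trajectories whose joint law is within total variation distance $e^{-N/N_0}$ of that of the \emph{same system driven by standard Gaussian noise}, provided $N\ge N_0=(d\kappa/\eps)^C$. The exponent $C$ is large, but $N_0$ depends on neither $A$ nor the trajectory length, and stability is not required. Thus, once $N\ge N_0\log(e/\delta)$, any Gaussian-noise guarantee about $A$ transfers at the cost of an $\eps$ fraction of the data and an extra failure probability $\delta$. Independence of the noise is essential: for martingale-difference noise with the same moments, every such conversion has worst-case error $\Omega(1/N)$. We also treat an inverse-polynomial fraction of obliviously corrupted trajectories and, with a weaker error bound, a single trajectory of a stable system.
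\end{abstract}

\section{Introduction}
Data-driven control begins with a model fitted to noisy trajectories, and the resulting controller is only as trustworthy as the error bounds attached to that model. Such bounds are now understood in considerable detail~\cite{survey}, mostly for Gaussian or sub-Gaussian process noise. Real disturbances often have heavier tails. The usual response is to revisit the Gaussian results one by one, with a new estimator and a new proof for each task. This leaves a more basic question open. \emph{Is there anything about a linear system that can be learned with high confidence under Gaussian noise, but not under heavy-tailed noise of the same variance?} For i.i.d.\ noise with four moments, and beyond a polynomial burn-in, we show that the answer is no, up to an arbitrarily small fraction of the data.

Our setting is that of Kanakeri and Mitra~\cite{KM}. A learner observes $N$ independent trajectories of $x_{t+1}=Ax_t+w_t$ and knows neither $A$ nor the noise law. We give an algorithm whose output is another data set. Except on an event of exponentially small probability, this data set is exactly a sample of Gaussian-noise trajectories of the same unknown system. Any estimator, test, confidence region or controller synthesis method designed for Gaussian data can be run on it unchanged.

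\medskip\noindent\textbf{Related Work.} Finite-sample bounds under light-tailed noise are known for many trajectories~\cite{dean,tu} and for one~\cite{simchowitz}; see~\cite{zhoutu} for recent sharp bounds. Sub-Weibull noise is treated in~\cite{faradonbeh}. With only four moments, Kanakeri and Mitra~\cite{KM} obtain a logarithmic dependence on the failure probability by taking the geometric median of least-squares estimates. Their spectral-norm error exceeds the Gaussian benchmark by a factor $d$. They extend the method to partial observations in~\cite{KM2}. Other guarantees under moment assumptions appear in~\cite{bakshi,wangtsay}. Yang and Shin~\cite{yangshin} analyze least squares on one heavy-tailed trajectory, with polynomial dependence on the failure probability, and~\cite{robustlds} treats outliers in one Gaussian trajectory. Each of these works bounds a particular loss of a particular estimator.

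Simulating one statistical experiment from another is the subject of Le Cam's theory~\cite{lecam}. Asymptotically, our conclusion is the expected one. Gaussian noise has the largest Cram\'er--Rao bound~\cite{stoica}, autoregressions can be estimated adaptively~\cite{kreiss}, and asymptotic equivalence results are available for autoregression~\cite{grama} and robust regression~\cite{caizhou}. However, an approximation error that decays polynomially in $N$ transfers a guarantee at level $\delta$ only when $N$ is polynomial in $1/\delta$. That is the dependence robust estimation sets out to avoid. The closest finite-sample work is that of Lou, Bresler and Pananjady~\cite{lou}, who use signed kernels to map certain \emph{known} noise laws to Gaussian noise. Their reductions work from a single observation, and their error becomes small as the variance of the target grows. This brings us to the question studied here:

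\smallskip
\emph{Can an unknown heavy-tailed noise be replaced by Gaussian noise, with almost no loss of data and an exponentially small error?}
\smallskip

Our contributions are as follows.

$\bullet$ \textbf{A Reduction to Gaussian Noise.} In the model of~\cite{KM}, Theorem~\ref{thm:main} turns $N\ge N_0$ trajectories into $\lfloor(1-\eps)N\rfloor$ Gaussian ones with error $e^{-N/N_0}$. Here $N_0$ is a polynomial in the dimension, the kurtosis bound and $1/\eps$. The noise may be skewed or discrete, its coordinates may be dependent, and $A$ may be unstable.

$\bullet$ \textbf{An Estimator with Gaussian Error.} The reduction passes through an estimator whose error is Gaussian with an observable covariance, up to the same exponentially small probability (Theorem~\ref{thm:reg}). Beyond the burn-in, this removes the extra factor $d$ in~\cite{KM} and gives data-dependent confidence ellipsoids with nearly exact coverage (Corollary~\ref{cor}).

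$\bullet$ \textbf{Limits on Any Reduction.} Theorem~\ref{thm:lower} shows that $1-\eps$ cannot be replaced by $1+\eps$, and that for a fixed horizon the error cannot decay faster than exponentially. It also shows that an error of order $1/N$ is unavoidable if the noise is only a martingale difference sequence.

$\bullet$ \textbf{Corruptions and a Single Trajectory.} Oblivious corruption of an inverse-polynomial fraction $\eta$ of the trajectories is converted into a perturbation of $A$ that is linear in $\eta$ (Theorem~\ref{thm:corrupt}). For a stable system with known noise variance and a known decay bound, one long trajectory of length $T$ can be converted with error exponentially small in $\sqrt T$ (Theorem~\ref{thm:single}).

\medskip
Several ingredients are borrowed. The sine score goes back to Andrews~\cite{andrews}. Differencing to symmetrize noise~\cite{pensia} and selecting an estimate that agrees with a majority~\cite{hsu} are standard. Lemma~\ref{lem:range} is a quantitative variant of the fast Bernoulli factory of Nacu and Peres~\cite{nacu}, proved with reverse martingales in the spirit of~\cite{latus}. Branching representations of nonlinear equations go back to~\cite{mckean}, and Poisson product estimators are familiar from exact simulation~\cite{beskos}. Sampling from the positive part of a signed kernel is the strategy of~\cite{lou}, and our last step is a sequential form of Gaussian cloning~\cite{bbh}. The main new steps are a bounded, exactly unbiased and nearly efficient estimator of $A$, and a positivity theorem for a multivariate Poisson product kernel.

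\medskip\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, and $\norm{\cdot}$ for the Euclidean norm of a vector or the operator norm of a linear or multilinear map. When matrices are treated as vectors, they carry the Frobenius norm $\norm{\cdot}_F$. A standard Gaussian matrix has i.i.d.\ $\mc N(0,1)$ entries, and $\varphi$ is the standard Gaussian density. TV stands for total variation distance. The symbols $c,C,c_1,C_1,\dots$ denote positive universal constants. Running times are measured in real arithmetic, with access to elementary functions, matrix square roots and samples from standard distributions.

\section{Problem Formulation}
The system is
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+w_t,\qquad x_0=0,
\end{equation}
where $A\in\R^{d\times d}$ is arbitrary and unknown. The noise vectors are i.i.d.\ and satisfy
\begin{equation}\label{eq:noise}
\E w_t=0,\qquad \E[w_tw_t^\top]=\sigma^2I,\qquad \E[w_t(i)^4]\le\kappa\sigma^4\quad(i\in[d]).
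\end{equation}
The learner knows $\kappa\ge1$, but not $\sigma>0$ or the noise law. Define
$$G_t=\sum_{j=0}^{t-1}A^j(A^j)^\top,\qquad \Gamma_T=\Gamma_T(A)=\sum_{t=1}^TG_t.$$

\noindent\textbf{Data Collection.} The data consist of $N$ independent copies of $(x_1,\dots,x_{T+1})$, where $T\ge1$. We write $\mc G_A^n$ for the law of $n$ such copies when $w_t\sim\mc N(0,I)$. A \emph{conversion to $n$ trajectories} is a randomized function of the data that does not depend on $A$ or on the noise law. Its \emph{error} is the supremum, over $A$ and over all laws satisfying~\eqref{eq:noise}, of the TV between the law of its output and $\mc G_A^n$.

\begin{problem}\label{prob}
Given $\eps,\delta\in(0,1/2)$, find a conversion to $\lfloor(1-\eps)N\rfloor$ trajectories with error at most $\delta$, for a number of trajectories $N$ that grows only logarithmically in $1/\delta$.
\end{problem}

Three comments explain this formulation.
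\begin{enumerate}
\item Suppose a procedure, run on $\mc G_A^n$, achieves some goal with probability $1-\delta'$. The goal may be any property of $A$ and the procedure's output, such as a small error in some norm or the stability of a synthesized closed loop. Run on converted data, the procedure achieves that goal with probability at least $1-\delta'-\delta$.
\item Unit variance in the target is only a normalization, since scaling the noise in~\eqref{eq:sys} scales the whole trajectory.
\item The conversion concerns what can be learned about $A$. It does not change the disturbances that the physical system will meet later.
\end{enumerate}

\section{The Gaussianization Algorithm}\label{sec:algo}
We call the algorithm \texttt{Gauss-SysID}. It first spends a small fraction of the data on a slight overestimate $\hat\sigma$ of $\sigma$. Each remaining trajectory is written as a \emph{record} $(z_t,y_t)_{t\in[T]}$, with $z_t=x_t/\hat\sigma$ and $y_t=x_{t+1}/\hat\sigma$. Thus $y_t$ equals $\Theta z_t$ plus noise, where $\Theta=A$. The \emph{difference} of two records is $(z_t-z_t',\,y_t-y_t')_{t\in[T]}/\sqrt2$. It obeys the same equation, with symmetric noise.

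The five steps follow, and all tuning constants are fixed in Appendix~\ref{app:reg}. If the data run out or a step is undefined, the algorithm stops with a default output.

\smallskip
\textbf{Step 1: Pilot Estimation.} From a small fraction of the records, compute robust estimates $\Theta_0$ of $\Theta$ and $\Gamma_0$ of $\sum_t\mathrm{Cov}(z_t)$. Change variables to
$$s_t=\Gamma_0^{-1/2}z_t,\qquad r_t=y_t-\Theta_0z_t.$$
The unknown coefficient of $s_t$ in $r_t$ is the small matrix $\Delta_*=(\Theta-\Theta_0)\Gamma_0^{1/2}$.

\smallskip
\textbf{Step 2: A Bounded Score per Bucket.} Divide the other records into buckets of size $M$. Let $\psi(x)=K\sin(x/K)$, applied entrywise. For a difference record, let $I_t$ be the indicator of
$$\sum_{j\le t}\norm{s_j}^2\le K\qquad\text{and}\qquad\max_{u\le t}\Big\lVert\sum_{j<u}\psi(r_j)s_j^\top\Big\rVert_F\le K,$$
and put
\begin{equation}\label{eq:h}
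h(\Delta)=\sum_{t=1}^TI_t\,\psi(r_t-\Delta s_t)\,s_t^\top.
\end{equation}
The score $g(\Delta)$ of a bucket is the average of $h(\Delta)$ over its $\binom M2$ differences. Let $\hat H$ be minus the derivative of $g$ at $0$, averaged over a small fraction of the buckets, and stop if $\norm{\hat H-\Id}>1/2$. Each remaining bucket supplies an independent copy of the random map
\begin{equation}\label{eq:f}
f(\Delta)=\Delta+\hat H^{-1}g(\Delta).
\end{equation}

\smallskip
\textbf{Step 3: Exact Debiasing.} The matrix $\Delta_*$ is a fixed point of $\E f$, and $f(0)$ is a slightly biased estimate of it. With a small probability $q$, compute a random correction $Z$ from further buckets (Lemma~\ref{lem:debias}) and add $Z/q$ to $f(0)$. Repeating this gives i.i.d.\ bounded estimates $X_1,X_2,\dots$ with mean exactly $\Delta_*$.

\smallskip
\textbf{Step 4: Gaussian Fusion.} Draw $n\sim\mathrm{Poisson}(m)$ and put $v_j=\beta X_j/\sqrt m$, where $\beta$ is a scaling constant. Form the function
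\begin{equation}\label{eq:kernel}
\mc K(y)=\prod_{j=1}^n(1-v_j\cdot\nabla)\,\varphi(y).
\end{equation}
Sample $Y$ with density proportional to $\mc K$ on a region where $\mc K$ is positive (Lemma~\ref{lem:fusion}). Set
$$V=\beta^2m\,\Gamma_0,\qquad \hat\Theta=\Theta_0+YV^{-1/2}.$$
This step takes the place of the geometric median in~\cite{KM}.

\smallskip
\textbf{Step 5: Replay.} Initialize $W=V$ and $B=\hat\Theta V$. Answer a query $z$ with $z^\top W^{-1}z<1$ by drawing a fresh $\xi\sim\mc N(0,I)$ and setting
\begin{equation}\label{eq:replay}
y=BW^{-1}z+\sqrt{1-z^\top W^{-1}z}\;\xi,\qquad B\leftarrow B-yz^\top,\qquad W\leftarrow W-zz^\top.
\end{equation}
Start each synthetic trajectory at $\tilde x_1\sim\mc N(0,I)$, and let $\tilde x_{t+1}$ be the answer to the query $\tilde x_t$.

\section{Warm Up: The Scalar Case}
Scalar systems already show what a conversion can achieve and which assumption it must use.

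\begin{theorem}\label{thm:lower}
\textbf{(Limits on any conversion)} Let $d=1$.
\begin{enumerate}
\item[(a)] If $\kappa\ge3$ and $\eps\in(0,1)$, every conversion to at least $(1+\eps)N$ trajectories has error at least $c\eps^2$.
\item[(b)] Every conversion to at least one trajectory has error at least $(1-1/\kappa)^{N(T+1)}$.
\item[(c)] Let $T=1$, $\sigma=1$ and $\kappa=80$. Drop the i.i.d.\ assumption, and require only that~\eqref{eq:noise} hold conditionally on the past. Over this larger class, every conversion to at least $N/3$ trajectories has error at least $c/N$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Discussion.} Parts (a) and (b) show that the best one can hope for is about $N$ trajectories and an exponentially small error. Part (c) shows that no argument based only on the moments of the noise and its martingale structure can solve Problem~\ref{prob}.

\begin{proof}
(a) Let the source noise be standard Gaussian. The Hellinger affinity of $\mc G_0^1$ and $\mc G_a^1$ is continuous in $a$, equals $1$ at $a=0$, and tends to $0$ as $a\to\infty$. Choose $a$ so that it equals $e^{-1/N}$. The two source laws then have affinity $e^{-1}$, and the targets have affinity at most $e^{-1-\eps}$. Randomized maps cannot decrease affinity, while moving each law by $\delta$ in TV changes it by at most $2\sqrt{2\delta}$. Hence the error $\delta$ satisfies $2\sqrt{2\delta}\ge e^{-1}(1-e^{-\eps})$.

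(b) Let $w_t=\pm\sqrt\kappa$ with probability $1/(2\kappa)$ each, and $w_t=0$ otherwise. With probability $p=(1-1/\kappa)^{N(T+1)}$ all data vanish, and the output then has a law $Q$ that does not depend on $a$. For every bounded set $S$, we have $\mc G_a^n(S)\to0$ as $a\to\infty$. So the error is at least $pQ(S)$. Let $S$ increase to the whole space.

(c) For $p\le1/2$, let $\xi$ equal $p^{-1/4}$ with probability $p$, and otherwise equal $\pm u$ with a fair sign, where $u^2=(1-p)^{-1}-\sqrt p$. Then $\xi$ has mean $a=p^{3/4}$ and variance $1$, and $\E(\xi-a)^4\le16\,\E\xi^4\le80$. Let $x_1$ be an independent fair sign. The models $x_2=\xi x_1$ and $x_2=-\xi x_1$ are admissible, with coefficients $a$ and $-a$. Their $N$-trajectory laws are within TV $Np$.

Given the vector $x$ of first states, the two Gaussian targets are at distance $\PP(|\mc N(0,1)|\le a\norm x)$. Their TV is therefore at least $ca\sqrt N$ when $a\sqrt N\le1$. Take $p=c_1/N^2$. Twice the error is then at least $(c\,c_1^{3/4}-c_1)/N$, and a small $c_1$ gives the claim.
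\end{proof}

\textbf{The Role of Independence.} In part (c), a shock too rare to be observed moves the coefficient. This cannot happen with i.i.d.\ noise. For the difference of two trajectories, the noise $y_1-az_1$ is symmetric and independent of $z_1$, so
$$\E\big[z_1\mathbf 1\{z_1^2\le K\}\,\psi(y_1-az_1)\big]=0$$
exactly, whatever the tails. The coefficient is thus a root of the mean of a bounded analytic function. Steps 2--4 are built on this fact.

\section{The Vector Case}
\begin{theorem}\label{thm:main}
\textbf{(Main Result)} There is a universal constant $C$ with the following property. Assume~\eqref{eq:sys} and~\eqref{eq:noise}, fix $\eps\in(0,1/2)$, and put $N_0=(d\kappa/\eps)^C$. For every $A$, every $T\ge1$ and every $N\ge N_0$, the output of \texttt{Gauss-SysID} satisfies
$$\mathrm{TV}\Big(\mathrm{Law}(\mathrm{output}),\ \mc G_A^{\lfloor(1-\eps)N\rfloor}\Big)\le e^{-N/N_0}.$$
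The expected running time is polynomial in $N$ and $T$.
\end{theorem}

\begin{corollary}\label{cor}
In the same setting, let $(\hat A,V)$ be the pair $(\hat\Theta,V)$ of Step 4. The law of $\norm{(\hat A-A)V^{1/2}}_F^2$ is within TV $e^{-N/N_0}$ of $\chi^2_{d^2}$. Moreover, if $\delta\le1/2$ and $N\ge N_0\log(2/\delta)$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:pac}
\norm{\hat A-A}\le\frac{2\sqrt d+\sqrt{2\log(2/\delta)}}{\sqrt{(1-\eps)N\lambda_{\min}(\Gamma_T)}}.
\end{equation}
\end{corollary}

Both statements are proved in Appendix~\ref{app:main}.

\medskip\noindent\textbf{Discussion.} Theorem~\ref{thm:main} solves Problem~\ref{prob} with $N\ge N_0\log(e/\delta)$. The kurtosis affects when the Gaussian theory becomes available, but it does not enter the bounds that are transferred. For comparison, the error bound of~\cite{KM} is $Cd^{3/2}\sqrt{\log(1/\delta)/(N\lambda_{\min}(G_T))}$. In~\eqref{eq:pac}, the factor $d^{3/2}$ becomes $\sqrt d$, dimension and confidence enter additively, and all $T$ transitions contribute through $\Gamma_T\succeq G_T$.

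The burn-in of~\cite{KM} is of order $d^2\kappa C_A\log(1/\delta)$, where $C_A=(\sum_{t<T}\norm{A^t}^2/\lambda_{\min}(G_T))^2$ can be exponential in $T$. Ours has no such factor, but it has higher powers of $d$ and $\kappa$.

\medskip
\textbf{Proof Sketch for Theorem~\ref{thm:main}.} Steps 1--4 do not use the linearity of the dynamics, so we analyze them for general records. Let
\begin{equation}\label{eq:reg}
y_t=\Theta z_t+w_t,\qquad z_t\in\R^p,\quad y_t\in\R^d,\quad t\in[T].
\end{equation}
For some filtration $(\mc F_t)$, assume that $z_t$ is $\mc F_t$-measurable, and that $w_t$ is $\mc F_{t+1}$-measurable and independent of $\mc F_t$. Assume also that $\Gamma=\sum_t\mathrm{Cov}(z_t)\succ0$ and that, for a known $\Lambda\ge\max\{2,d,p\}$,
\begin{equation}\label{eq:regmom}
\E w_t=0,\quad \E[w_tw_t^\top]\preceq I,\quad \E\norm{w_t}^4\le\Lambda,\quad
\E\Big(\sum_t\norm{\Gamma^{-1/2}(z_t-\E z_t)}^2\Big)^2\le\Lambda.
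\end{equation}
The regressor $z_t$ may include control inputs or nonlinear features of the state, as long as~\eqref{eq:regmom} holds.

\begin{theorem}\label{thm:reg}
\textbf{(An estimator with Gaussian error)} Fix $\eps\in(0,1/2)$ and let $N_1=(\Lambda/\eps)^C$ for a large universal $C$. Suppose that $N\ge N_1$ i.i.d.\ records are observed, whose common law is within TV $\eta\le1/N_1$ of a law satisfying~\eqref{eq:reg}--\eqref{eq:regmom}. Steps 1--4 return $(\hat\Theta,V)$ in expected time polynomial in $N$ and $T$. On an enlarged probability space, there are a random matrix $\Theta'$ and a standard Gaussian matrix $\Xi$, independent of $(\Theta',V)$, such that with probability at least $1-e^{-N/N_1}$,
$$\hat\Theta=\Theta'+\Xi V^{-1/2},\qquad V\succeq(1-\eps)N\Gamma,\qquad \norm{(\Theta'-\Theta)\Gamma^{1/2}}_F\le N_1\eta.$$
In particular, $\Theta'=\Theta$ on this event when $\eta=0$.
\end{theorem}

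The proof, in Appendix~\ref{app:reg}, rests on the next two lemmas. The first removes the bias of $f(0)$.

\begin{lemma}\label{lem:debias}
\textbf{(Exact debiasing)} Let $f=(f_k)_{k\ge0}$ be a random sequence of $k$-linear maps $(\R^D)^k\to\R^D$ with $\norm{f_k}\le L$, where $L\ge1$. Suppose that $\norm{\E f_0},\norm{\E f_1}\le b\le1/(200L\sqrt D)$, with $L$ and $b>0$ known. Then $F(\Delta)=\sum_k(\E f_k)[\Delta,\dots,\Delta]$ is $\frac12$-Lipschitz on the ball of radius $\rho=8\sqrt D\,b$ about $0$, and has a unique fixed point $\Delta^\circ$ there. From a random number $\tau$ of independent copies of $f$, one can generate $Z$ with
$$\E Z=\Delta^\circ-\E f_0,\qquad \norm Z\le256LDb^2,\qquad \E e^{\tau/\bar\tau}\le2,\quad\text{where }\bar\tau=CDL^2/b^2.$$
\end{lemma}

As $b\to0$, the correction has squared size $O(b^4)$ and costs $O(b^{-2})$ buckets. The product tends to zero. The correction can therefore be applied rarely enough to cost almost no data, while adding almost no variance. The second lemma fuses the unbiased estimates.

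\begin{lemma}\label{lem:fusion}
\textbf{(Gaussian fusion)} Let $\alpha\in(0,1/100]$, $L\ge1$ and $m\ge m_0=(DL/\alpha)^C$. Let $X_1,X_2,\dots$ be i.i.d.\ in $\R^D$, with an unknown law satisfying
$$\norm{X_j}\le L,\qquad \E X_j=\theta,\qquad \E[X_jX_j^\top]\preceq(1-2\alpha)I.$$
Let $n\sim\mathrm{Poisson}(m)$ be independent of them. From $X_1,\dots,X_n$ one can generate, in expected time polynomial in $m$, a vector $Y$ whose law is within TV $e^{-m/m_0}$ of $\mc N(\sqrt m\,\theta,I)$.
\end{lemma}

\textbf{Challenges in Analysis.} Adding Gaussian noise to the sample mean does not prove Lemma~\ref{lem:fusion}. The unknown higher cumulants leave an error that is polynomial in $1/m$. Nor can one treat the coordinates separately. They are dependent, and giving each its own samples would lose a factor $D=dp$.

\textbf{Our Methods.} With $v_j=X_j/\sqrt m$, the Fourier transform of~\eqref{eq:kernel} is $e^{-\norm\xi^2/2}\prod_j(1+\ii v_j\cdot\xi)$. Because $n$ is Poisson, the product has mean exactly $e^{\ii\sqrt m\,\theta\cdot\xi}$. So $\E\mc K$ is the desired Gaussian density, whatever the law of $X_j$. The difficulty is that $\mc K$ takes negative values. By moving the Fourier contour to a saddle point, we prove that $\mc K$ is positive on a ball whose radius is proportional to $\sqrt m$, and that it has exponentially small mass outside. The argument needs $\sum_jv_jv_j^\top$ to be only slightly below the identity, which is why almost no information is lost.

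The last lemma turns a Gaussian estimate into Gaussian trajectories. All three lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:replay}
\textbf{(Replay)} Let $\hat\Theta=\Theta+\Xi V^{-1/2}$, where $\Theta$ and $V\succ0$ are fixed and $\Xi$ is standard Gaussian. Consider an experiment that adaptively chooses finitely many queries $z_k$ and receives $\Theta z_k+\xi_k$, with fresh $\xi_k\sim\mc N(0,I)$. Rule~\eqref{eq:replay} simulates this experiment with TV error at most the probability, in that experiment, that $\sum_kz_kz_k^\top\prec V$ fails.
\end{lemma}

The Gram matrix of $(1-\eps)N$ Gaussian trajectories concentrates around $(1-\eps)N\Gamma_T$. Applying Theorem~\ref{thm:reg} with a smaller value of $\eps$ gives a larger $V$, and Theorem~\ref{thm:main} follows.

\medskip
\textbf{Avenues for Improvement.} We have not optimized the exponent in $N_0$, and the constants are far too large for practical use. In particular, the reduction says nothing about structured problems in which $N$ is smaller than $d$. Most of the loss comes from the worst-case bounds used in Step 3.

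\section{Gaussianization under Corruptions}
Suppose now that the observed trajectories are i.i.d.\ from an arbitrary law within TV $\eta$ of the true one. For example, each trajectory may independently be replaced, with probability $\eta$, by a draw from an adversarial distribution. This adversary is oblivious. It is weaker than the adversary of~\cite{KM}, who may inspect the whole data set.

\begin{theorem}\label{thm:corrupt}
\textbf{(Corruption becomes a perturbation of $A$)} In the setting of Theorem~\ref{thm:main}, allow oblivious corruption with $\eta\le1/N_0$. The law of the output is within TV $e^{-N/N_0}$ of a mixture of the laws $\mc G_{A'}^{\lfloor(1-\eps)N\rfloor}$, over matrices $A'$ satisfying
$$\norm{(A'-A)\Gamma_T(A)^{1/2}}_F\le N_0\eta.$$
Under the conditions of Corollary~\ref{cor}, the bound~\eqref{eq:pac} holds with $N_0\eta/\sqrt{\lambda_{\min}(\Gamma_T)}$ added to its right-hand side.
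\end{theorem}

The algorithm does not need to know $\eta$. Up to the stated error, its output contains no outliers, since all synthetic trajectories come from one nearby Gaussian system. The added error is linear in $\eta$, whereas that of~\cite{KM} scales as $\sqrt\eta$. Their result has a smaller dimension factor and tolerates a stronger adversary.

\section{Gaussianization from a Single Trajectory}
For stable systems, resets can be dispensed with at the price of a weaker error bound. The proof is in Appendix~\ref{app:single}.

\begin{theorem}\label{thm:single}
Assume~\eqref{eq:sys} and~\eqref{eq:noise} with $\sigma$ known. Suppose that $\norm{A^t}\le Je^{-t/J}$ for all $t\ge0$, where $J\ge1$ is known. Let $\eps\in(0,1/2)$, $N_2=(d\kappa J/\eps)^C$ and $T\ge N_2^2$. One trajectory with horizon $T$ can be converted into one standard Gaussian trajectory of the same system with horizon $\lfloor(1-\eps)T\rfloor$, with TV error at most $e^{-\sqrt T/N_2}$.
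\end{theorem}

\section{Conclusion}
We have shown that trajectories driven by i.i.d.\ isotropic noise with four moments can simulate almost as many Gaussian-noise trajectories of the same system. The simulation needs a polynomial burn-in, and its error is exponentially small. In this regime, high-confidence identification under heavy tails needs no separate theory for each task. Several questions remain.
\begin{enumerate}
\item What is the smallest possible $N_0$, as a function of $d$, $\kappa$ and $\eps$?
\item Can the exponent $\sqrt T$ in Theorem~\ref{thm:single} be improved to $T$?
\item Does Theorem~\ref{thm:corrupt} have an analogue for an adversary who sees the data?
\item Is there a comparable reduction for partially observed systems?
\end{enumerate}

\appendix
\section{Preliminary Results and Facts}

The first lemma shrinks the range of an unbiased estimator whose mean is known to be small.

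\begin{lemma}\label{lem:range}
\textbf{(Range reduction)} Let $0<a\le\ell$ be known. Let $X_1,X_2,\dots$ be i.i.d.\ in $\R^D$ with $\norm{X_j}\le\ell$ and $\norm{\E X_j}\le a$. There is a randomized procedure that reads $\tau$ of them and returns $W$ with
$$\E W=\E X_1,\qquad\norm W\le6\sqrt D\,a,\qquad\E\exp\big(\tau a^2/(CD\ell^2)\big)\le2.$$
\end{lemma}
\begin{proof}
Treat each coordinate with fresh samples. By H\"older's inequality, it suffices to take $D=1$. Rescale so that $\ell=1$, and replace each $X_j$ by a random sign with conditional mean $X_j$. Let $S_n$ be the average of the first $n$ signs, and put
$$n_0=\lceil4/a^2\rceil,\qquad\tau=\min\{n\ge n_0:|S_n|\le2a\}.$$
Hoeffding's inequality gives $\PP(\tau>n)\le2e^{-na^2/2}$ for $n\ge n_0$, which implies the bound on $\tau$.

Let $u$ be the odd $C^1$ function whose derivative is $1$ on $[0,4a]$, is $0$ on $[5a,\infty)$, and is linear in between. Then $|u|\le4.5a$, and $u'$ is $(1/a)$-Lipschitz. For $n>n_0$ define
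$$\delta_n=u(S_n)-\E[u(S_{n-1})\mid S_n],\qquad\pi_n=\PP(\tau\ge n\mid S_n).$$
Given $S_n$, all orderings of the signs are equally likely. So $\delta_n$ and $\pi_n$ are known functions of $S_n$, and $\pi_n$ can be computed by dynamic programming. Return
$$W=u(S_{n_0})+\sum_{n_0<n\le\tau}\delta_n/\pi_n.$$

We have $\E[S_{n-1}\mid S_n]=S_n$ and $|S_{n-1}-S_n|\le2/(n-1)\le a$. Hence $|\delta_n|\le2/(a(n-1)^2)$, and $\delta_n=0$ whenever $|S_n|\le3a$. Given $S_n$, the sequence $S_n,S_{n-1},\dots,S_{n_0}$ is a martingale whose last term has variance at most $1/n_0$. By Doob's inequality, it stays within $a$ of $S_n$ with probability at least $3/4$. Thus $\pi_n\ge3/4$ whenever $\delta_n\ne0$, and
$$|W|\le4.5a+\frac43\cdot\frac2{a(n_0-1)}\le6a.$$
Finally, $\E[\mathbf 1\{\tau\ge n\}\delta_n/\pi_n]=\E u(S_n)-\E u(S_{n-1})$. The series converges absolutely and telescopes, so $\E W=\lim_n\E u(S_n)=u(\E X_1)=\E X_1$.
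\end{proof}

The bound on $\norm W$ did not use the assumption on the mean.

\begin{lemma}\label{lem:mom}
Let $z_1,\dots,z_T\in\R^p$ be linear functions of finitely many independent centered vectors $\xi_j$, each with identity covariance and $\E\norm{\xi_j}^4\le\kappa'$. If $\Gamma=\sum_t\E[z_tz_t^\top]\succ0$, then $\E(\sum_t\norm{\Gamma^{-1/2}z_t}^2)^2\le3\kappa'p^2$.
\end{lemma}
\begin{proof}
Fix $t$ and write $\Gamma^{-1/2}z_t=\sum_jB_j\xi_j$. Put $a_j=\E\norm{B_j\xi_j}^2=\norm{B_j}_F^2$, so that $\E\norm{B_j\xi_j}^4\le\kappa'a_j^2$. Expanding the fourth power and using independence and $\kappa'\ge1$ gives
$$\E\norm{\Gamma^{-1/2}z_t}^4\le\kappa'\sum_ja_j^2+3\sum_{j\ne k}a_ja_k\le3\kappa'\big(\E\norm{\Gamma^{-1/2}z_t}^2\big)^2.$$
Now apply Minkowski's inequality and $\sum_t\E\norm{\Gamma^{-1/2}z_t}^2=p$.
\end{proof}

\begin{lemma}\label{lem:gram}
Let $(x_k)$ be a finite, centered, jointly Gaussian family in $\R^d$ with $\E\sum_kx_kx_k^\top\preceq n\Gamma$, where $\Gamma\succ0$. Suppose that for every unit vector $e$, the covariance matrix of the scalars $(e^\top\Gamma^{-1/2}x_k)_k$ has norm at most $\nu$. For $a\in(0,1)$, we have $\sum_kx_kx_k^\top\preceq(1+a)n\Gamma$ with probability at least $1-2\cdot9^de^{-ca^2n/\nu}$.
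\end{lemma}
\begin{proof}
For fixed $e$, the sum $\sum_k(e^\top\Gamma^{-1/2}x_k)^2$ is a weighted sum of independent $\chi^2_1$ variables. The weights lie in $[0,\nu]$ and add up to at most $n$. By Bernstein's inequality~\cite[Section 2.8]{vershynin}, the sum is within $an/2$ of its mean except with probability $2e^{-ca^2n/\nu}$. Take a union bound over a $1/4$-net of the sphere with at most $9^d$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net~\cite[Section 4.4]{vershynin}.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:debias}--\ref{lem:replay}: Debiasing, Fusion and Replay}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:debias}]
We have $L\rho\le1/25$. On the ball of radius $\rho$, the derivative of $F$ has norm at most $b+L\sum_{k\ge2}k\rho^{k-1}\le1/2$. So $F$ has at most one fixed point there.

Given $U_1,\dots,U_k$ in the ball, let $\textsc{Term}(k;U_1,\dots,U_k)$ be the following unbiased estimate of $(\E f_k)[U_1,\dots,U_k]$, computed from fresh copies of $f$.
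\begin{itemize}
\item For $k=0$, apply Lemma~\ref{lem:range} to $f_0$ with $(\ell,a)=(L,b)$. The result has norm at most $3\rho/4$.
\item For $k=1$, apply Lemma~\ref{lem:range} to $f_1[U_1]$ with $(\ell,a)=(L\rho,b\rho)$. The result has norm at most $3\rho^2/4$.
\item For $k\ge2$, return $f_k[U_1,\dots,U_k]$ from one copy. The result has norm at most $L\rho^k$.
\end{itemize}
Define a recursive procedure \textsc{Root} as follows. Draw $k\ge0$ with probability $p_k=3\cdot4^{-k-1}$, obtain $U_1,\dots,U_k$ from independent calls of \textsc{Root}, and return $\textsc{Term}(k;U_1,\dots,U_k)/p_k$.

The calls form a Galton--Watson tree with mean offspring $1/3$, so the tree is almost surely finite. By induction from the leaves, every output lies in the ball. Indeed, the three cases give the bounds $\rho$, $4\rho^2$ and $\frac43L(4\rho)^k\le\frac{64}3L\rho^2$, each of which is at most $\rho$. By independence and multilinearity, the mean $\Delta^\circ$ of \textsc{Root} satisfies $\Delta^\circ=F(\Delta^\circ)$. It is therefore the unique fixed point.

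To generate $Z$, draw $k\ge1$ with probability $2^{-k}$, call \textsc{Root} $k$ times, and return $2^k\,\textsc{Term}(k;U_1,\dots,U_k)$. Then $\E Z=F(\Delta^\circ)-\E f_0=\Delta^\circ-\E f_0$ and $\norm Z\le4L\rho^2=256LDb^2$.

The tree can be drawn before any copy of $f$ is read. It is subcritical below its root and has geometric offspring laws, so its size $\nu$ satisfies $\E e^{c\nu}\le2$ for some $c\in(0,1)$. Let $\tau_0=CDL^2/b^2$. Given the tree and the past, the number $\tau'$ of copies read at a node satisfies $\E e^{\tau'/\tau_0}\le2$. By Jensen's inequality, it also satisfies $\E e^{c\tau'/\tau_0}\le e^c$. Hence $\E e^{c\tau/\tau_0}\le\E e^{c\nu}\le2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fusion}]
Put
$$v_j=\frac{X_j}{\sqrt m},\qquad\mu=\sqrt m\,\theta,\qquad\bar v=\sum_{j\le n}v_j,\qquad U_0=\sum_{j\le n}v_jv_j^\top,$$
and set
$$\zeta=\frac\alpha{100D},\qquad R=\frac{\zeta\sqrt m}L,\qquad r=\frac{\alpha R}8.$$
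For $m\ge m_0$, we have $r\ge4\sqrt{D/\alpha}$. The procedure gives up unless $U_0\preceq(1-\alpha)I$. Let $\mc E$ be the event that this inequality holds and that $\norm{\bar v-\mu}\le r$.

\smallskip
\emph{1. The mean of the kernel.} Let $\Pi(\xi)=\prod_{j\le n}(1+\ii v_j\cdot\xi)$. The function~\eqref{eq:kernel} integrates to $1$ and satisfies
\begin{equation}\label{eq:fourier}
\mc K(y)=(2\pi)^{-D}\int\Pi(\xi)\,e^{-\norm\xi^2/2-\ii\xi\cdot y}\,d\xi.
\end{equation}
For i.i.d.\ bounded $a_j$, the Poisson law gives $\E\prod_{j\le n}(1+a_j)=e^{m\E a_1}$. Therefore
$$\E\Pi(\xi)=e^{\ii\mu\cdot\xi},\qquad\E|\Pi(\xi)|^2=e^{\E(X_1\cdot\xi)^2}\le e^{(1-2\alpha)\norm\xi^2}.$$
Fubini's theorem and the Cauchy--Schwarz inequality now give, for every $y$,
\begin{equation}\label{eq:mean}
\E\mc K(y)=\varphi(y-\mu),\qquad\E\big[\mathbf 1_{\mc E^c}|\mc K(y)|\big]\le\alpha^{-D/2}\,\PP(\mc E^c)^{1/2}.
\end{equation}

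\smallskip
\emph{2. Moving the contour.} Assume $U_0\preceq(1-\alpha)I$. For $\norm\lambda\le R$, define
$$t_j=v_j\cdot\lambda,\qquad u_j=\frac{v_j}{1+t_j},\qquad U=U(\lambda)=\sum_ju_ju_j^\top.$$
Since $|t_j|\le\zeta$, we have $\norm{U-U_0}\le3\zeta$, and hence $I-U\succeq(\alpha/2)I$. The integrand in~\eqref{eq:fourier} is entire and has Gaussian decay, so we may replace $\xi$ by $\xi-\ii\lambda$:
\begin{equation}\label{eq:shift}
\mc K(y)=(2\pi)^{-D}e^{\norm\lambda^2/2-\lambda\cdot y}\prod_j(1+t_j)\int\prod_j(1+\ii u_j\cdot\xi)\;e^{-\norm\xi^2/2-\ii\xi\cdot(y-\lambda)}\,d\xi.
\end{equation}

\smallskip
\emph{3. Positivity.} Put $y(\lambda)=\lambda+\sum_ju_j$ and $\chi(t)=(1+\ii t)e^{-\ii t-t^2/2}$. At $y=y(\lambda)$, formula~\eqref{eq:shift} becomes
\begin{equation}\label{eq:saddle}
\mc K(y(\lambda))=(2\pi)^{-D/2}e^{\Psi(\lambda)}\det(I-U)^{-1/2}\,\omega(\lambda),
\end{equation}
where
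$$\Psi(\lambda)=-\frac{\norm\lambda^2}2+\sum_j\Big(\log(1+t_j)-\frac{t_j}{1+t_j}\Big),\qquad
\omega(\lambda)=\E_{\xi\sim\mc N(0,(I-U)^{-1})}\prod_j\chi(u_j\cdot\xi).$$
The number $\omega(\lambda)$ is real, by the symmetry $\xi\mapsto-\xi$. We have $|\chi|\le1$ and $\chi'(t)=-\ii t^2e^{-\ii t-t^2/2}$, so $|\chi(t)-1|\le|t|^3/3$. Since $\sum_j\norm{u_j}^2\le D$ and $\norm{u_j}\le2L/\sqrt m$, for $m\ge m_0$ we obtain
$$|\omega(\lambda)-1|\le\frac13\sum_j\E|u_j\cdot\xi|^3\le(2/\alpha)^{3/2}\,\frac{2DL}{\sqrt m}\le\frac1{10}.$$
Thus $\mc K>0$ on the set $\mc S=\{y(\lambda):\norm\lambda\le R\}$. The procedure samples $Y$ from the density $\mc K\mathbf 1_{\mc S}/\int_{\mc S}\mc K$.

The map $y(\cdot)$ is the gradient of $\Phi(\lambda)=\norm\lambda^2/2+\sum_j\log(1+t_j)$, whose Hessian is $I-U\succeq(\alpha/2)I$. So it is injective, with Jacobian $I-U$, and $y(0)=\bar v$. If $\norm{y-\bar v}<\alpha R/2=4r$, then $\lambda\cdot(y(\lambda)-y)>0$ whenever $\norm\lambda=R$. The minimum of $\Phi(\lambda)-\lambda\cdot y$ over the ball is then attained in its interior, which shows that $y\in\mc S$.

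\smallskip
\emph{4. The mass outside $\mc S$.} Let $y\notin\mc S$, so that $\norm{y-\bar v}\ge4r$. Use~\eqref{eq:shift} with $\lambda=2r(y-\bar v)/\norm{y-\bar v}$. Since $1+t\le e^t$ and $|1+\ii t|\le e^{t^2/2}$,
$$|\mc K(y)|\le\alpha^{-D/2}e^{2r^2-2r\norm{y-\bar v}}\le\alpha^{-D/2}e^{-4r^2}e^{-r\norm{y-\bar v}/2}.$$
The last factor has integral at most $(4\sqrt D/r)^D\le\alpha^{D/2}$. Hence $\int_{\mc S}\mc K\le1+e^{-4r^2}$.

\smallskip
\emph{5. The error.} On $\mc E$, the ball $\{y:\norm{y-\mu}\le r\}$ lies in $\mc S$. On this ball, the law of $Y$ therefore dominates the density $\E[\mathbf 1_{\mc E}\mc K(y)]/(1+e^{-4r^2})$. By~\eqref{eq:mean},
\begin{equation}\label{eq:tv}
\mathrm{TV}\big(\mathrm{Law}(Y),\mc N(\mu,I)\big)\le2De^{-r^2/(2D)}+e^{-4r^2}+(2r)^D\alpha^{-D/2}\,\PP(\mc E^c)^{1/2},
\end{equation}
where the first term bounds the Gaussian mass outside the ball.

For i.i.d.\ real $a_j$ with $|a_j|\le a$, the variable $\sum_{j\le n}a_j-m\E a_1$ has moment generating function at most $e^{ms^2a^2}$ for $|s|\le1/a$. Its absolute value thus exceeds $x\in[0,2ma]$ with probability at most $2e^{-x^2/(4ma^2)}$. We have $\E U_0\preceq(1-2\alpha)I$ and $\E\bar v=\mu$. Applying the tail bound to each entry of $U_0$ and of $\bar v$ gives
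$$\PP(\mc E^c)\le2D^2e^{-\alpha^2m/(4D^2L^4)}+2De^{-r^2/(4DL^2)}.$$
Since $r^2=m\alpha^4/(800DL)^2$, the right-hand side of~\eqref{eq:tv} is at most $e^{-m/m_0}$ for all $m\ge m_0$, if the exponent in $m_0$ is large enough.

\smallskip
\emph{6. Sampling.} By~\eqref{eq:saddle} and a change of variables, it suffices to draw $\lambda$ from the density proportional to $e^\Psi\det(I-U)^{1/2}\omega$ on $\{\norm\lambda\le R\}$ and to return $y(\lambda)$. Taylor's theorem gives
$$\Psi(\lambda)=-\tfrac12\lambda^\top(I-U_0)\lambda+\Psi_1(\lambda),\qquad|\Psi_1(\lambda)|\le\sum_j|t_j|^3\le\zeta\norm\lambda^2.$$
Propose $\lambda\sim\mc N(0,(I-U_0-2\zeta I)^{-1})$, and reject it if $\norm\lambda>R$. Otherwise accept it if three independent coins all succeed, with respective probabilities
$$e^{\Psi_1(\lambda)-\zeta\norm\lambda^2},\qquad\frac12\Big(\frac{\det(I-U)}{\det(I-U_0)}\Big)^{1/2},\qquad\frac{\omega(\lambda)}2.$$
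The second number lies in $[0.4,0.6]$, because $\norm{U-U_0}\le0.03\alpha/D$. For the third coin, note that $1-\mathrm{Re}\prod_j\chi(u_j\cdot\xi)$ lies in $[0,2]$ and has mean $1-\omega(\lambda)\in[0,0.1]$. Copies of it need no further data. Lemma~\ref{lem:range} turns them into $W\in[-0.6,0.6]$ with the same mean, and we flip a coin with success probability $(1-W)/2$.

This rejection sampler is exact. The proposal satisfies $\E\norm\lambda^2\le2D/\alpha$, so the acceptance probability is bounded below by a universal constant. The expected running time is therefore polynomial.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:replay}]
We show by induction that, given the queries and answers so far, the rows of $B-\Theta W$ are independent $\mc N(0,W)$ vectors. This holds initially, because $B-\Theta W=\Xi V^{1/2}$.

Let $n$ be one row, written as a column vector, and let $z$ be the next query. The corresponding coordinate of $y-\Theta z$ is
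$$e=z^\top W^{-1}n+\sqrt{1-z^\top W^{-1}z}\;\xi,\qquad\xi\sim\mc N(0,1).$$
It has variance $1$, and $\mathrm{Cov}(n,e)=z$. The updated row is $n-ez$. It is jointly Gaussian with $e$, uncorrelated with it, and has covariance $W-zz^\top$. So the answer has the correct conditional law, and the induction continues.

The rule can proceed exactly as long as $V-\sum_kz_kz_k^\top\succ0$. Until this fails, the simulation and the experiment can be coupled to agree.
\end{proof}

\section{Proof of Theorem~\ref{thm:reg}: An Estimator with Gaussian Error}\label{app:reg}
Fix the following constants, with $C_1$ large and $c_1$ small:
$$\alpha=\frac\eps{100},\qquad M=\lceil1/\alpha\rceil+1,\qquad K=\frac{C_1\Lambda^3M}{\alpha^2},\qquad L=5K^2,\qquad D=dp,$$
$$b=\frac{c_1\alpha^{3/2}}{L^2D^{3/2}\sqrt M},\qquad\gamma=b^2,\qquad q=\frac\alpha{\bar\tau},\qquad\beta=\frac{\sqrt M}{1+10\alpha}.$$
Here $\bar\tau$ is as in Lemma~\ref{lem:debias}. Each of these numbers and its reciprocal is bounded by a fixed power of $\Lambda/\eps$. Put $m=(1-7\alpha)N/M$.

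Call a probability \emph{negligible} if it is at most $e^{-N/N'}$ for all $N\ge N'$, where $N'$ is a fixed power of $\Lambda/\eps$. A sum of a bounded number of negligible probabilities is negligible. We choose $N_1$ last, so $\eta$ may be assumed smaller than any fixed power of $\eps/\Lambda$. Records satisfying~\eqref{eq:reg}--\eqref{eq:regmom} are called \emph{clean}.

The difference of two independent clean records satisfies~\eqref{eq:reg}, with symmetric noise of covariance at most $I$, and
\begin{equation}\label{eq:diff}
\E\sum_tz_tz_t^\top=\Gamma,\qquad\E\Big(\sum_t\norm{\Gamma^{-1/2}z_t}^2\Big)^2\le4\Lambda,\qquad\E\norm{w_t}^4\le4\Lambda.
\end{equation}

\begin{lemma}\label{lem:pilot}
\textbf{(Pilot)} From $\lfloor\alpha N\rfloor$ observed records one can compute $(\Theta_0,\Gamma_0)$ such that, except with negligible probability,
$$e^{-\gamma}\Gamma\preceq\Gamma_0\preceq e^\gamma\Gamma\qquad\text{and}\qquad\norm{\Delta_*}_F\le\gamma.$$
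\end{lemma}
\begin{proof}
Put $\gamma'=\gamma/8$. Form differences of disjoint pairs of records, and divide them into groups of size $M_0=\lceil C\Lambda^2/\gamma^2\rceil$. For group $j$, let $\Gamma^{(j)}$ be the average of $\sum_tz_tz_t^\top$, and let $\Theta^{(j)}$ be the least-squares estimate. Call the group good if
$$e^{-\gamma'}\Gamma\preceq\Gamma^{(j)}\preceq e^{\gamma'}\Gamma\qquad\text{and}\qquad\norm{(\Theta^{(j)}-\Theta)\Gamma^{1/2}}_F\le\gamma'.$$

For clean records, let $S_j=\Gamma^{-1/2}\Gamma^{(j)}\Gamma^{-1/2}$, and let $E_j$ be the group average of $\sum_tw_tz_t^\top\Gamma^{-1/2}$. When $S_j$ is invertible, $(\Theta^{(j)}-\Theta)\Gamma^{1/2}=E_jS_j^{-1}$. By~\eqref{eq:diff} and orthogonality of martingale increments,
$$\E\norm{S_j-I}_F^2\le4\Lambda/M_0,\qquad\E\norm{E_j}_F^2\le dp/M_0.$$
So a clean group is good with probability at least $0.9$, and an observed group is good with probability at least $0.9-2M_0\eta\ge0.8$. By Hoeffding's inequality, more than half of the groups are good, except with negligible probability.

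Say that $j$ agrees with $k$ if both Gram matrices are invertible, $e^{-2\gamma'}\Gamma^{(k)}\preceq\Gamma^{(j)}\preceq e^{2\gamma'}\Gamma^{(k)}$, and $\norm{(\Theta^{(j)}-\Theta^{(k)})(\Gamma^{(k)})^{1/2}}_F\le3\gamma'$. Return the estimates of a group that agrees with more than half of the groups. Good groups agree with each other, so such a group exists, and it agrees with some good group. Hence $e^{-3\gamma'}\Gamma\preceq\Gamma_0\preceq e^{3\gamma'}\Gamma$ and $\norm{\Delta_*}_F\le e^{3\gamma'/2}(3\gamma'e^{\gamma'/2}+\gamma')\le\gamma$.
\end{proof}

From now on, condition on a pilot with these properties. Write $h_k$, $g_k$ and $f_k$ for the $k$-linear Taylor coefficients at $0$ of $h$, $g$ and $f$.

\begin{lemma}\label{lem:score}
\textbf{(Bucket scores)} For arbitrary records, $\norm{g_k}\le2K^2/k!$ for all $k\ge0$, and $\norm{g_0-g(\Delta_*)}_F\le K\gamma$. For clean records and every matrix $E$ with $\norm E_F=1$,
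$$\E g(\Delta_*)=0,\qquad\norm{\E g_1+\Id}\le\alpha,\qquad\big(\E\langle E,g(\Delta_*)\rangle^2\big)^{1/2}\le\frac{1+2\alpha}{\sqrt M}.$$
\end{lemma}
\begin{proof}
\emph{Deterministic bounds.} The sequence $I_t$ is nonincreasing, and $\sum_tI_t\norm{s_t}^2\le K$. In $h_0$, the terms before the last active one sum to a matrix of Frobenius norm at most $K$, and the last active term has norm at most $K\sqrt{dK}\le K^2$. For $k\ge1$, with $\odot$ denoting the entrywise product,
$$h_k[\Delta_1,\dots,\Delta_k]=\frac{(-1)^k}{k!}\sum_tI_t\big(\psi^{(k)}(r_t)\odot\Delta_1s_t\odot\dots\odot\Delta_ks_t\big)s_t^\top.$$
Since $|\psi^{(k)}|\le K^{1-k}$, we get $\norm{h_k}\le K^{1-k}K^{(k+1)/2}/k!\le K/k!$. Since $\psi$ is $1$-Lipschitz, $\norm{h_0-h(\Delta_*)}_F\le K\gamma$. These bounds pass to the average $g$.

\emph{Mean at $\Delta_*$.} For a clean difference record, $r_t-\Delta_*s_t=w_t$ is symmetric and independent of $\mc F_t$, while $I_t$ and $s_t$ are $\mc F_t$-measurable. As $\psi$ is odd, $\E h(\Delta_*)=0$.

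\emph{Effect of stopping.} Put $Q=\sum_t\norm{s_t}^2$ and $S=\E\sum_ts_ts_t^\top$. By~\eqref{eq:diff},
$$e^{-\gamma}I\preceq S\preceq e^\gamma I,\qquad\E Q\le2\Lambda,\qquad\E Q^2\le8\Lambda.$$
Replacing $\psi(r_j)$ by $\psi(w_j)$ changes each partial sum in the definition of $I_t$ by at most $\gamma Q$. So if $I_T=0$, then either $Q>K$, or the martingale $\sum_{j<u}\psi(w_j)s_j^\top$ exceeds $K/2$ in Frobenius norm at some time. This martingale has second moment at most $d\,\E Q\le2\Lambda^2$. Markov's and Doob's inequalities give $\PP(I_T=0)\le16\Lambda^2/K^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:stop}
\E[Q(1-I_T)]\le C\Lambda^2/K.
\end{equation}

\emph{Derivative.} We have $-h_1[\Delta]=\sum_tI_t\,\mathrm{diag}(\cos(r_t/K))\,\Delta s_ts_t^\top$. Use $1-\cos x\le x^2/2$ and $\norm{r_t}^2/2\le\norm{w_t}^2+\gamma^2Q$. For $\norm\Delta_F=1$, this gives
$$\norm{\E h_1[\Delta]+\Delta S}_F\le\E[Q(1-I_T)]+\frac{d\,\E Q+\gamma^2\E Q^2}{K^2}\le\frac{C\Lambda^2}K.$$
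Hence $\norm{\E g_1+\Id}\le C\Lambda^2/K+2\gamma\le\alpha$.

\emph{Variance.} The sum $h(\Delta_*)-\sum_tw_ts_t^\top=\sum_t(I_t\psi(w_t)-w_t)s_t^\top$ has orthogonal increments. By $|\psi(x)-x|\le x^2/K$ and~\eqref{eq:stop}, its second moment is at most
$$\frac{4\Lambda}{K^2}\,\E Q+d\,\E[Q(1-I_T)]\le\frac{C\Lambda^3}K\le\frac{\alpha^2}M.$$
By Jensen's inequality, the same bound holds for its average over the pairs of a bucket. Index the records of the bucket by $i\in[M]$, and let $\bar s_t$ be the average of the $s_t^{(i)}$. The pair average of the linear term $\sum_tw_ts_t^\top$ is
$$\bar g=\frac1{M-1}\sum_t\sum_{i=1}^Mw_t^{(i)}(s_t^{(i)}-\bar s_t)^\top.$$
Its summands are uncorrelated, and the noise has covariance at most $I$. Therefore
$$\E\langle E,\bar g\rangle^2\le\frac1{(M-1)^2}\sum_{t,i}\E\norm{E(s_t^{(i)}-\bar s_t)}^2=\frac{\mathrm{tr}(ESE^\top)}{M-1}\le\frac{(1+\alpha)^2}M.$$
Minkowski's inequality completes the proof.
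\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
\emph{Passing to the observed law.} From here on, expectations refer to observed records. The law of a bucket is within TV $M\eta\le\gamma$ of the clean law. Since $\norm{g(\Delta_*)}_F\le6K^2$, Lemma~\ref{lem:score} gives
$$\norm{\E g(\Delta_*)}_F\le12K^2M\eta,\qquad\norm{\E g_0}_F\le13K^2\gamma,\qquad\norm{\E g_1+\Id}\le\alpha+4K^2\gamma,$$
and, for $\norm E_F=1$,
$$\big(\E\langle E,g_0\rangle^2\big)^{1/2}\le\frac{1+2\alpha}{\sqrt M}+K\gamma+2K^2\sqrt\gamma\le\frac{1+3\alpha}{\sqrt M}.$$

Let $\hat H$ be the average of $-g_1$ over $\lfloor\alpha N/M\rfloor$ buckets. By Hoeffding's inequality for each entry, $\norm{\hat H+\E g_1}\le\gamma$ except with negligible probability. Condition on such an $\hat H$. Then $\norm{\hat H-\Id}\le2\alpha$ and $\norm{\hat H^{-1}}\le1+3\alpha$. The map~\eqref{eq:f} therefore satisfies
$$\norm{f_k}\le L,\qquad\norm{\E f_0}_F\le26K^2\gamma\le b,\qquad\norm{\E f_1}\le2\gamma\le b,\qquad\big(\E\langle E,f_0\rangle^2\big)^{1/2}\le\frac{1+7\alpha}{\sqrt M}.$$

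\emph{The fixed point.} Lemma~\ref{lem:debias} applies. Let $\Delta^\circ$ be its fixed point, and put $\Theta'=\Theta_0+\Delta^\circ\Gamma_0^{-1/2}$. Since $\norm{\Delta_*}_F\le\gamma\le\rho$ and $F$ is $\frac12$-Lipschitz,
$$\norm{\Delta^\circ-\Delta_*}_F\le2\norm{F(\Delta_*)-\Delta_*}_F=2\norm{\hat H^{-1}\E g(\Delta_*)}_F\le48K^2M\eta.$$
This proves the bound on $\Theta'-\Theta$.

\emph{The unbiased estimates.} Imagine for now an unlimited stream of buckets. Let $X=f_0+\iota Z/q$, where $\iota\sim\mathrm{Bernoulli}(q)$, and where $Z$ is generated from fresh buckets only if $\iota=1$. Successive copies of $X$ use consecutive parts of an i.i.d.\ stream, delimited by stopping times, so they are i.i.d. We have $\E X=\Delta^\circ$ and $\norm X_F\le CL^3D^2/\alpha$. By the choice of $b$,
$$\big(\E\norm{\iota Z/q}_F^2\big)^{1/2}\le\frac{256LDb^2}{\sqrt q}\le\frac{CL^2D^{3/2}b}{\sqrt\alpha}\le\frac\alpha{\sqrt M}.$$
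Hence, for $\norm E_F=1$,
$$\E\langle E,\beta X\rangle^2\le\Big(\frac{1+8\alpha}{1+10\alpha}\Big)^2\le1-2\alpha.$$
Apply Lemma~\ref{lem:fusion} to the vectors $\beta X_j$. It returns $Y$ within negligible TV of $\mc N(\beta\sqrt m\,\Delta^\circ,I)$.

\emph{The number of buckets used.} Let $\bar n=\lfloor(1+\alpha)m\rfloor$. The Poisson count exceeds $\bar n$ with negligible probability. Each estimate uses $1+\iota\tau$ buckets, and $\E e^{\iota\tau/\bar\tau}\le1+q\le e^q$. By Markov's inequality, the first $\bar n$ estimates use more than $\bar n+2\bar nq\bar\tau=(1+2\alpha)\bar n$ buckets with probability at most $e^{-\bar nq}$, which is negligible. Moreover, $(1+2\alpha)\bar n\le(1-3\alpha)N/M$, while at least $(1-2\alpha)N/M-1$ buckets remain. So the finite supply changes the output with negligible probability.

\emph{Conclusion.} Given the pilot and $\hat H$, the matrices $V$ and $\Theta'$ are fixed. The law of $\hat\Theta=\Theta_0+YV^{-1/2}$ is then within negligible TV of that of $\Theta'+\Xi V^{-1/2}$. A conditional maximal coupling provides $\Xi$, independent of the pilot and of $\hat H$. On the negligible event that either of these fails, take $\Theta'=\Theta$ and an independent $\Xi$. Finally,
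$$V=\frac{1-7\alpha}{(1+10\alpha)^2}\,N\Gamma_0\succeq(1-28\alpha)N\Gamma\succeq(1-\eps)N\Gamma.$$

Steps 1--3 read at most $N$ records and take polynomial expected time. The bound on $\norm X_F$ holds for all data that pass the check on $\hat H$. Parts 2, 3 and 6 of the proof of Lemma~\ref{lem:fusion} use only this bound and the check on $U_0$. The expected running time is thus polynomial on the failure events as well.
\end{proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:corrupt}: Many Trajectories}\label{app:main}
Theorem~\ref{thm:main} is the case $\eta=0$ of the following argument. Put $\eps_1=\eps/10$ and $n=\lfloor(1-\eps)N\rfloor$. Negligible now refers to powers of $d\kappa/\eps$, and $N_0$ is chosen last.

\emph{Scale.} The variable $\norm{x_1}^2/d$ has mean $\sigma^2$ and variance at most $\kappa\sigma^4$. Divide $\lfloor\eps_1N\rfloor$ trajectories into groups of size $\lceil C\kappa/\eps_1^2\rceil$. By Chebyshev's inequality and $\eta\le1/N_0$, each group average lies in $(1\pm\eps_1/4)\sigma^2$ with probability at least $0.8$. Let $\hat\sigma^2$ be $1+\eps_1/2$ times the median of these averages. Except with negligible probability, $\sigma^2\le\hat\sigma^2\le(1+\eps_1)\sigma^2$. Condition on such a value.

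\emph{Estimation.} The clean records $(x_t,x_{t+1})_{t\in[T]}/\hat\sigma$ satisfy~\eqref{eq:reg}, with $\Theta=A$ and $\Gamma=(\sigma/\hat\sigma)^2\Gamma_T$. Since $\E\norm{w_t}^4\le\kappa d^2\sigma^4$, Lemma~\ref{lem:mom} gives~\eqref{eq:regmom} with $\Lambda=3\kappa d^4$. Apply Theorem~\ref{thm:reg} with accuracy $\eps_1$ to the remaining trajectories. Except with negligible probability,
\begin{equation}\label{eq:est}
\hat A=A'+\Xi V^{-1/2},\qquad V\succeq(1-3\eps_1)N\Gamma_T,\qquad\norm{(A'-A)\Gamma_T^{1/2}}_F\le2N_1\eta,
\end{equation}
with $\Xi$ independent of $(A',V)$.

\emph{The Gramian of $A'$.} Let $\Sigma_A$ be the covariance of the stacked vector $(x_1,\dots,x_{T+1})$ under $\mc G_A^1$, and let $\lambda_j$ be the eigenvalues of $\Sigma_{A'}^{-1}\Sigma_A$. The Gaussian formula and the chain rule for the Kullback--Leibler divergence give
$$\sum_j(\lambda_j-1-\log\lambda_j)=2\,\mathrm{KL}(\mc G_A^1\,\|\,\mc G_{A'}^1)=\norm{(A'-A)\Gamma_T^{1/2}}_F^2\le(2N_1\eta)^2.$$
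If $N_0\ge CN_1/\eps_1$, every $\lambda_j$ is therefore at least $1/(1+\eps_1)$. Thus $\Sigma_{A'}\preceq(1+\eps_1)\Sigma_A$. Summing diagonal blocks gives $\Gamma_T(A')\preceq(1+\eps_1)\Gamma_T(A)$.

\emph{Replay.} Condition on $(A',V)$. Apply Lemma~\ref{lem:gram} to the states $x_1,\dots,x_T$ of $n$ Gaussian trajectories of $A'$, with $\Gamma=\Gamma_T(A')$. The relevant covariance matrix is block diagonal, and each block has trace $1$, so we may take $\nu=1$. Except with negligible probability, the Gram matrix of these states is at most
$$(1+\eps_1)^2(1-10\eps_1)N\Gamma_T(A)\prec V.$$
By Lemma~\ref{lem:replay}, Step 5 run on $A'+\Xi V^{-1/2}$ produces $\mc G_{A'}^n$ up to negligible TV. By~\eqref{eq:est}, running it on $\hat A$ gives the same output except with negligible probability. Averaging over $(A',V)$ proves the TV statements of both theorems. Step 5 takes polynomial time.

\emph{Error bounds.} For a standard Gaussian $d\times d$ matrix, $\PP(\norm\Xi>2\sqrt d+u)\le e^{-u^2/2}$ for all $u\ge0$~\cite[Theorem II.13]{ds}, and $\norm\Xi_F^2\sim\chi^2_{d^2}$. Together with~\eqref{eq:est}, these facts give Corollary~\ref{cor} and the last claim of Theorem~\ref{thm:corrupt}. \qed

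\section{Proof of Theorem~\ref{thm:single}: A Single Trajectory}\label{app:single}
Rescale so that $\sigma=1$, and put $\eps_1=\eps/10$. The limit $G_\infty=\lim_tG_t$ satisfies $I\preceq G_\infty\preceq2J^3I$, and $\sum_t\norm{A^t}\le2J^2$. Let
$$k=\lceil\sqrt T\rceil,\qquad\ell=\lceil k/\eps_1\rceil,\qquad N=\lfloor T/(k+\ell)\rfloor,\qquad a=e^{-k/(2J)}.$$
Segment $j\in[N]$ starts at time $t_j=(j-1)(k+\ell)$. Discard its first $k$ transitions. From the times $t_j+k\le t<t_j+k+\ell$, form the record
$$z_t=x_t+a\xi_t,\qquad y_t=x_{t+1}+\eps_1\xi_t',$$
where $\xi_t$ and $\xi_t'$ are fresh standard Gaussian vectors.

We compare these records with ideal ones. Let $x_t^\circ=x_t-A^{t-t_j}x_{t_j}$ be the state restarted from zero at time $t_j$, and put
$$z_t^\circ=x_t^\circ+a\xi_t,\qquad y_t^\circ=Az_t^\circ+w_t+\eps_1\xi_t'.$$
The ideal records use disjoint sets of noise vectors, so they are i.i.d. Given all the $w_t$, both data sets are Gaussian, and the Kullback--Leibler divergence of the actual one from the ideal one is
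$$\sum_t\Big(\frac{\norm{x_t-x_t^\circ}^2}{2a^2}+\frac{a^2\norm A_F^2}{2\eps_1^2}\Big).$$
Since $\E\norm{x_t-x_t^\circ}^2\le2dJ^5e^{-2k/J}$, this has mean at most $2TdJ^5\eps_1^{-2}e^{-k/J}$. By Pinsker's inequality and convexity, the two data sets are within TV $\frac13e^{-\sqrt T/N_2}$.

After division by $\sqrt{1+\eps_1^2}$, the ideal records satisfy~\eqref{eq:reg}--\eqref{eq:regmom} with $\Theta=A$ and $\Lambda=C\kappa d^4$, by Lemma~\ref{lem:mom}. For $T\ge N_2^2$, we have
$$G_k\succeq(1-\eps_1)G_\infty,\qquad N\ell\ge(1-2\eps_1)T,\qquad N\ge c\eps_1\sqrt T.$$
Apply Theorem~\ref{thm:reg} with accuracy $\eps_1$ and $\eta=0$. Except with probability $\frac13e^{-\sqrt T/N_2}$, it gives $\hat A=A+\Xi V^{-1/2}$ with $V\succeq(1-5\eps_1)TG_\infty$.

Now replay one trajectory with horizon $T'=\lfloor(1-\eps)T\rfloor$. For a Gaussian trajectory, Lemma~\ref{lem:gram} applies with $\Gamma=G_\infty$ and $n=T'$. By Young's convolution inequality, we may take $\nu=4J^4\ge(\sum_t\norm{A^t})^2$. Its Gram matrix is thus at most $(1+\eps_1)T'G_\infty\prec V$, except with probability $2\cdot9^de^{-c\eps_1^2T/J^4}\le\frac13e^{-\sqrt T/N_2}$. Applying Lemma~\ref{lem:replay} and adding the three errors completes the proof. \qed

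\end{document}
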